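# Tracing Infection Paths to Their Sources Using Partial Timestamps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of the route taken by an infection can be recovered from timestamps when the network has cycles. Edge delays are i.i.d. with a known density. The network is divided into cells of diameter at most $D$, and timestamps are needed only at the endpoints of edges between cells. We analyze an algorithm that traces the infection backward one cell at a time, without knowing the sources. For a single source and bounded delays, it recovers in expectation a fraction $e^{-O(D)}$ of the infection path of any node, on every bounded-degree graph and for every path length. On a square grid, if the delays are also bounded away from zero, all but an expected $\varepsilon$ fraction of the path lies within a bounded distance of the traced path. With all timestamps and exponential or truncated Gaussian delays, a list of linear size contains all but an expected $\varepsilon$ fraction of the path on every bounded-degree graph. Finally, suppose that delays are at most $M$ and that the start times of the sources carry independent Laplace noise of scale $1/\beta$. Then the algorithm finds the cell of the source that infected a given node with probability at least $e^{-3\beta MD}$, on every graph and for any number of sources.

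## I. Introduction

After a rumor, a piece of malware or a disease has spread through a network, an investigator can often learn when some of the nodes were infected. It is much harder to learn who infected them. Yet the route matters: it shows which intermediaries carried the infection, and which of several sources is responsible for a given case.

In a tree, the source determines the route. In a general network, a node may have several neighbors that were infected before it, and even a complete set of timestamps does not identify its infector. One might therefore expect a backward trace to make a mistake after a few steps and then drift away from the true path. In this paper, we give conditions under which such mistakes do not accumulate.

### A. Related Works

Source estimators are usually derived for trees. They are extended to general graphs by assuming that the infection follows a breadth-first search (BFS) tree, both for snapshots [2] and for timestamps [3]. In [4], a spreading tree consistent with the observed timestamps is built greedily. Rigorous results for random delays include the query complexity of source location on a path [5].

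Our starting point is the work of Tang, Ji and Tay [1]. They observed that on a general graph the infection tree has to be inferred together with the source. They encoded the tree as a Gromov matrix and fitted convex combinations of such matrices to the data (see also [6]). For multiple sources, they divided the observed nodes into clusters that approximate the infection regions, and proved a guarantee for this step on trees. On general graphs, both steps are heuristic. This leaves open whether timestamps contain enough information about the infection paths and regions at all.

In epidemiology, Wallinga and Teunis [7] assigned probabilities to the possible infectors of each case, and Kenah, Lipsitch and Robins [8] expressed such probabilities through hazard rates. When every timestamp is observed, one step of our algorithm is the rule in [8]. Cascade reconstruction has also been formulated as a Steiner problem [9], [10], where the guarantees concern the objective value rather than agreement with the true cascade.

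Our diffusion model is first-passage percolation. Dembin, Elboim and Peled [11] showed that on a lattice only boundedly many edges have a substantial prior probability of lying on the optimal path. We show that conditioning on timestamps reverses this picture. The conclusion resembles path localization for directed polymers [12], where one conditions on the edge or site weights instead.

### B. Our Contributions

We study the Backward Tracing (BT) algorithm, which samples infectors cell by cell. Let $L$ be the distance from the source to the node being traced.

1. On every bounded-degree graph with bounded delays, the true and traced paths share at least $e^{-O(D)}L$ nodes in expectation (Theorem 1).
2. On square grids with delays bounded above and away from zero, all but an expected $\varepsilon L$ nodes of the true path are within a constant distance of the traced path (Theorem 2).
3. With all timestamps, and for a class of delays that includes the exponential and truncated Gaussian laws, we prove an entropy inequality on every graph (Theorem 3). For bounded degree, it gives a list of $O_\varepsilon(L)$ edges that misses only an $\varepsilon$ fraction of the path, both in expectation.
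4. With bounded delays and independent, sufficiently spread start times, BT attributes a node to the cell of its true source on every graph. The error bound depends neither on the number of sources nor on their distance from the node (Theorem 4).

On planar graphs and grids, any fraction $p$ of suitably placed timestamps gives $D=O(1/p)$. We know of no earlier guarantee of these kinds that is uniform in the path length on networks with cycles. Unlike [1], we assume that the delay density is known and that the observed nodes separate the cells.

The main new step is Proposition 1, which bounds the probability that the trace misses a part of the path by the probability of a near tie between two routes. To control near ties, we adapt modification arguments of van den Berg and Kesten [13], changes of measure as in [11], winner-gap estimates [14], and the random-shift argument of Miller, Peng and Xu [15]. The choice of scale in the Appendix is an elementary instance of the flatness of rectifiable curves [16].

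Section II describes the model and the algorithm. Sections III and IV treat single and multiple sources, respectively, and Section V concludes.

*Notations:* We write $d(x,y)$ for graph distance and $x\sim y$ for adjacency. For paths, $\ell(\gamma)$ is the number of edges of $\gamma$, and $|\gamma\cap\hat\gamma|$ is the number of common nodes. The letter $K$ denotes a constant that depends only on the delay density and the degree bound, and may change from line to line.

## II. Problem Formulation

Let $G=(V,E)$ be a connected simple graph with $n$ nodes. The delays $(\tau_e)_{e\in E}$ are i.i.d. and positive, with density $f$, distribution function $F$, and $\bar F=1-F$. We say that they are *bounded by $M$* if $f$ vanishes outside $(0,M]$. Let $d_\tau(x,y)$ be the least total delay of a path from $x$ to $y$.

Each source $s$ in a nonempty set $S\subset V$ has a start time $t_s$, and we set $t_x=\infty$ for $x\notin S$. Node $x$ is infected at time
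$$T_x=\min_{s\in S}\,\bigl(t_s+d_\tau(s,x)\bigr).$$
Almost surely, the minimum is attained by a unique source and a unique path $\gamma_x$, the *infection path* of $x$. The node before $x$ on this path is its *parent* $\pi_x$. If there is none, we call $x$ a *root* and write $\pi_x=\varnothing$. For delays bounded by $M$,
$$|T_x-T_y|\le d_\tau(x,y)\le M\,d(x,y). \tag{1}$$

We observe $Y=(T_x)_{x\in\mathcal V}$ for a set $\mathcal V$ of *observers*. Given a node $v$, we wish to estimate $\gamma=\gamma_v$ and its source. For a single source, the Gromov matrix of [1] is $\mathbf B\mathbf B'$, where the rows of $\mathbf B$ are the edge indicators of the observers' infection paths. Our results concern the rows of this factor.

### A. Cells and Observers

We fix a partition of $V$ into *cells* such that both endpoints of every edge between different cells are observers. For a cell $C$, let $\bar C$ consist of $C$ and its neighbors, and put
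$$D=\max_C\ \max_{x,y\in\bar C}d(x,y).$$
If all timestamps are observed, we take single nodes as cells, so that $D\le2$.

**Lemma 1.** *Let $0<p\le1$.*

(i) *Every graph has such a partition with $|\mathcal V|\le pn$ and $D\le4+4\log n/\log(1+p)$.*

(ii) *For planar graphs, and for rectangular grids of fixed dimension, one can have $|\mathcal V|\le pn$ and $D=O(1/p)$.*

*Proof.* For (i), we use ball growing [17]. Let $B_j$ be the ball of radius $j$ about some node, and take the first odd $j$ with $|B_{j+1}|\le(1+p)|B_{j-1}|$. Then $j\le1+2\log n/\log(1+p)$. Make $B_j$ a cell and observe $B_{j+1}\setminus B_{j-1}$, which has at most $p|B_j|$ nodes. Delete $B_j$ and repeat.

For (ii), divide a grid into cubes. By [18], for every $\theta\in(0,1]$ a planar graph can be partitioned into sets of diameter $O(1/\theta)$, measured in $G$, by cutting at most $\theta|E|$ edges. Since $|E|\le3n$, we take $\theta=p/6$. ∎

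Part (i) is useful only when the diameter of $G$ is much larger than $(\log n)/p$. Our results are trivial if there is only one cell. We therefore assume that there are at least two, so that every cell contains an observer.

### B. The Tracing Algorithm

For each node $x$, define
$$g_x=f(T_x-T_{\pi_x})\prod_{y\sim x,\ y\ne\pi_x}\bar F(T_x-T_y),$$
where the first factor is omitted if $\pi_x=\varnothing$.

The *state* $\omega_C$ of a cell consists of the unobserved times in $C$ and the parents of all nodes in $C$. The product $\prod_{x\in C}g_x$ depends only on $(Y,\omega_C)$. Let $\nu_C$ be the probability measure on states without roots whose density is proportional to this product, with respect to Lebesgue measure for times and counting measure for parents. If the total mass is zero or infinite, we call $C$ *terminal*. These definitions do not involve $S$ or the start times.

**Lemma 2.** *Fix $S$ and the start times.*

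(i) *Given $Y$, the states $\omega_C$ are independent, with densities proportional to $\prod_{x\in C}g_x\mathbf 1\{T_x\le t_x\}$. In particular, a cell without sources is almost surely not terminal, and its state has law $\nu_C$.*

(ii) *If we condition further on $\bigcap_C\mathcal A_C$, where $\mathcal A_C$ depends only on $(Y,\omega_C)$, then the states remain independent and $\omega_C$ is conditioned only on $\mathcal A_C$.*

(iii) *If $s\in C$ and every node of $\bar C$ is infected from the source $s$, then $C$ is terminal.*

*Proof.* Fix a parent forest $\pi$ whose roots are sources. The map from its edge delays to the times of its non-root nodes has unit Jacobian. Up to a null set, $\pi$ is the true forest exactly when $T_x\le t_x$ for all $x$ and $\tau_{xy}>|T_x-T_y|$ for every edge outside the forest. Hence $(T,\pi)$ has density $\prod_xg_x\mathbf 1\{T_x\le t_x\}$. The reference measure is a product over nodes, in which a source $x$ has an extra unit mass at $(t_x,\varnothing)$. Grouping the factors by cells gives (i) and (ii).

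For (iii), each node of $\bar C\setminus C$ is infected along a path that leaves $C$ through an observer. Thus some observer in $C$ is earlier than all of $\bar C\setminus C$. In any state, the earliest node of $C$ then has no earlier neighbor, so every state without roots has weight zero. ∎

> **Algorithm 1: Backward Tracing (BT)**
>
> **Input:** $G$, the cells, $f$, $Y$, and a node $v$.
>
> 1. Set $x=v$.
> 2. Let $C$ be the cell of $x$. If $C$ is terminal, stop.
> 3. If $C$ has not been visited before, draw $\hat\omega_C$ from $\nu_C$.
> 4. Replace $x$ by its parent in $\hat\omega_C$, and return to step 2.
>
> **Output:** The path $\hat\gamma$ of visited nodes and the final cell $\hat C$.

The observed and sampled times decrease strictly along $\hat\gamma$, so BT stops. It reads only the timestamps in $\bar C$ for the cells $C$ that it visits, and makes at most one draw per cell. We make no claim about the cost of a draw in a large cell. In the proofs, we regard the $\hat\omega_C$ as drawn in advance for all non-terminal cells.

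## III. Single Source Tracing

In this section, $S=\{s\}$, $t_s=0$, and $L=d(s,v)\ge1$. By Lemma 2, the cell of $s$ is the only terminal cell. Given $Y$, the path $\hat\gamma$ is therefore an independent copy of $\gamma$ followed backward until it first enters that cell.

### A. Preliminaries

For $A\subset V$, let $A^+=\{x:d(x,A)\le D\}$, and define
$$\operatorname{gap}(A)=\min\Bigl\{\sum_{e\in\sigma}\tau_e:\ \sigma\text{ is a path from }s\text{ to }v\text{ avoiding }A\Bigr\}-T_v,$$
with $\min\varnothing=\infty$. Almost surely, $\operatorname{gap}(A)>0$ if and only if $\gamma$ meets $A$.

**Proposition 1.** *Suppose that the delays are bounded by $M$. On every graph and for every $A\subset V$,*
$$\mathbb P(\gamma\text{ meets }A,\ \hat\gamma\text{ meets }A^+)\ \ge\ \mathbb P(\operatorname{gap}(A)>2MD).$$

*Proof.* Let $R=\{x:\gamma_x\text{ meets }A\}$. For $R_0\supset A$, the event $R=R_0$ says exactly that
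$$x\in R_0\iff\pi_x\in R_0\qquad\text{for every }x\notin A.$$
This is a separate constraint on each cell. Call $C$ *inner* if $\bar C\subset R$ and $s\notin C$. The constraint on an inner cell is vacuous. By Lemma 2, given $(Y,R)$, the true states of the inner cells are independent with laws $\nu_C$, just as the sampled states are.

Let $\mathcal E$ be the event that $v\in R$ and that the chain of parents from $v$ reaches $A^+$, with all preceding nodes in inner cells. Define $\hat{\mathcal E}$ in the same way, using the same $R$ but the sampled parents. Then $\mathbb P(\hat{\mathcal E})=\mathbb P(\mathcal E)$. On $\hat{\mathcal E}$, the path $\gamma$ meets $A$ and $\hat\gamma$ meets $A^+$.

It remains to show that $\operatorname{gap}(A)>2MD$ implies $\mathcal E$. It clearly implies $v\in R$. Follow $\gamma$ backward from $v$, and suppose that before reaching $A^+$ we meet a node $x$ whose cell $C$ is not inner. Then there is a node $z\in\bar C\setminus R$. Indeed, if $s\in C$, then $s\notin A$ because $d(x,A)>D$, and we can take $z=s$.

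Now follow $\gamma_z$, then a path of at most $D$ edges from $z$ to $x$, and then $\gamma$ from $x$ to $v$. This route avoids $A$. By (1), its total delay is at most
$$T_z+MD+(T_v-T_x)\le T_v+2MD,$$
which is a contradiction. ∎

The proof takes no union bound over the steps of the trace, which is why $L$ does not appear. We next show that large gaps are common.

Suppose that all degrees are at most $\Delta$. Let $a$ be the essential infimum of the delays, and fix $\eta>0$ with $F(a+2\eta)\le(16\Delta)^{-2}$. Call an edge *slow* if its delay exceeds $a+2\eta$, and *fast* if its delay is at most $a+\eta$. Denote the probabilities of these events by $q_{\rm s}$ and $q_{\rm f}$. Both are positive.

**Lemma 3.** *The probability that some self-avoiding path of $m$ edges from a given node has at most $m/2$ slow edges is at most $8^{-m}$. If the delays have finite mean, then $\mathbb E\,\ell(\gamma)\le KL$.*

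*Proof.* A union bound gives $\Delta^m2^mF(a+2\eta)^{m/2}\le8^{-m}$. If more than half of the edges of $\gamma$ are slow, then $\eta\,\ell(\gamma)\le T_v$. Hence $\mathbb E\,\ell(\gamma)\le L\,\mathbb E[\tau_e]/\eta+\sum_m m8^{-m}$. ∎

For delays bounded by $M$, put $J=\lceil2MD/\eta\rceil$ and $\delta_0=q_{\rm f}/4$. For $0<\delta\le\delta_0$, define
$$\zeta_e=\begin{cases}1/(1-\delta)&\text{if $e$ is slow},\\ 1-\dfrac{\delta q_{\rm s}}{(1-\delta)q_{\rm f}}&\text{if $e$ is fast},\\ 1&\text{otherwise.}\end{cases}$$
Then $\mathbb E\zeta_e=1$, $\zeta_e\ge1/2$ and $\mathbb E\zeta_e^2\le1+K\delta^2$. Let $\psi_\delta(m)$ be the probability that a binomial variable with parameters $(m,\delta)$ is at least $J$.

**Lemma 4.** *Let $Q$ be a set of edges with endpoints in $A$. Put $Z_Q=\prod_{e\in Q}\zeta_e$, and let $m_Q$ be the number of slow edges of $\gamma$ in $Q$. Then*
$$\mathbb P(\operatorname{gap}(A)>2MD)\ge\mathbb E\bigl[Z_Q\,\psi_\delta(m_Q)\bigr].$$

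*Proof.* Draw the delays from the law with density $Z_Q$ relative to the original law. Independently with probability $\delta$, replace each slow delay in $Q$ by a fresh delay conditioned to be fast. The resulting delays have the original law.

The right-hand side is the probability that at least $J$ replacements fall on the old infection path. In that case, its total delay drops by more than $J\eta\ge2MD$. Paths avoiding $A$ are unchanged, and none of them was faster than the old path. Hence the new gap exceeds $2MD$. ∎

### B. Tracing in General Graphs

**Theorem 1.** *Suppose that $G$ has maximum degree at most $\Delta$ and the delays are bounded. There is a constant $K=K(\Delta,f)$ such that*
$$\mathbb E\,|\gamma\cap\hat\gamma|\ \ge\ e^{-KD}L.$$

*Proof.* Let $\rho=8J\le KD$. Since both paths contain $v$, we may assume that $L\ge8\rho$. Below, $\sigma$ ranges over the self-avoiding paths with $\rho$ edges. Apply Lemma 4 to the nodes and edges of $\sigma$, with $\delta=\delta_0$. This gives
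$$\mathbb P(\operatorname{gap}(\sigma)>2MD)\ge2^{-\rho}\delta_0^J\ \mathbb P(\sigma\subset\gamma,\ \sigma\text{ has at least $J$ slow edges}).$$

By Lemma 3, with probability at least $6/7$, more than half of the edges of $\gamma$ are slow. On this event, cut $\gamma$ into pieces of $\rho$ edges and a shorter remainder. The remainder has at most $\ell(\gamma)/8$ edges. The pieces with fewer than $J$ slow edges contain at most $\ell(\gamma)/8$ slow edges in total. So at least $L/(4\rho)$ pieces have $J$ or more slow edges, and
$$\sum_\sigma\mathbb P(\operatorname{gap}(\sigma)>2MD)\ge e^{-KD}L. \tag{2}$$

Define
$$u_\sigma=\mathbb P(\gamma\text{ meets }\sigma\mid Y),\quad \hat u_\sigma=\mathbb P(\hat\gamma\text{ meets }\sigma^+\mid Y),\quad h_x=\mathbb P(x\in\hat\gamma\mid Y).$$
The two paths are independent given $Y$. Proposition 1 and (2) therefore give $\sum_\sigma\mathbb E[u_\sigma\hat u_\sigma]\ge e^{-KD}L$.

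Each $\sigma^+$ has at most $e^{KD}$ nodes, and each node lies in $\sigma^+$ for at most $e^{KD}$ paths $\sigma$. With Lemma 3, this yields
$$\sum_\sigma\mathbb E u_\sigma^2\le\sum_\sigma\mathbb Eu_\sigma\le e^{KD}L,\qquad \sum_\sigma\hat u_\sigma^2\le e^{KD}\sum_xh_x^2.$$
The Cauchy–Schwarz inequality now gives $\sum_x\mathbb Eh_x^2\ge e^{-KD}L$. Finally, $\mathbb P(x\in\gamma\mid Y)\ge h_x$, so $\mathbb E|\gamma\cap\hat\gamma|\ge\sum_x\mathbb Eh_x^2$. ∎

The timestamps are essential here. Consider $\mathbb Z^k$ with $k\ge2$, and a density supported on $[a,M]$ with $a>0$ and bounded below there. By [11, Theorem 1.1], for each $\varepsilon>0$ the number of edges with $\mathbb P(e\in\gamma)\ge\varepsilon$ is bounded uniformly in $v$. Thus any set of $O(L)$ nodes chosen without the timestamps, such as a BFS path, contains only $o(L)$ nodes of $\gamma$ in expectation. By Theorem 1 and Lemma 1, any fixed fraction of well-placed timestamps raises this to order $L$.

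On the square grid, the trace follows almost all of the path.

**Theorem 2.** *Let $G$ be a rectangular grid in $\mathbb Z^2$, and let the delays lie in $[a,M]$ with $a>0$. For every $\varepsilon>0$ there is $r_*=r_*(\varepsilon,D,f)$ such that*
$$\mathbb E\,\bigl|\{x\in\gamma:\ d(x,\hat\gamma)>r_*\}\bigr|\le\varepsilon L.$$

*Proof.* See the Appendix. ∎

### C. Lists from Complete Timestamps

Suppose now that $\mathcal V=V$, and let $w=f/\bar F$ be the hazard rate. By Lemma 2, given $T$, each node $y\ne s$ independently chooses an earlier neighbor $x$ as its parent, with probability proportional to $w(T_y-T_x)$. The probabilities $h_e=\mathbb P(e\in\gamma\mid T)$ can thus be computed in one pass through the nodes in decreasing order of time. For exponential delays, they depend only on the order of infection, and the rate need not be known.

**Theorem 3.** *Suppose that $f$ is continuous and positive on $(0,\infty)$, and that $w(t)\ge\lambda>0$ and $tf(t)\le\kappa F(t)$ for all $t>0$. Then, on every graph,*
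$$\mathbb E\sum_{e\in\gamma}\tau_e\log_2\frac1{h_e}\ \le\ \frac\kappa\lambda\,\mathbb E\,\ell(\gamma). \tag{3}$$
*For exponential delays of rate $\lambda$, the right-hand side can be replaced by $\mathbb E\,\ell(\gamma)/\lambda-\mathbb E\,T_v$.*

*Proof.* Fix an edge $e$ that lies on some self-avoiding path from $s$ to $v$, and let $R=\{x:e\in\gamma_x\}$. Given $T$, write $e=x_0y_0$ with $T_{x_0}<T_{y_0}$. For $R_0\ni y_0$, the event $R=R_0$ says that $\pi_{y_0}=x_0$ and that $y\in R_0\iff\pi_y\in R_0$ for every $y\ne y_0$.

Call $x_0$ the *admissible* parent of $y_0$. For any other $y\in R$, the admissible parents are its earlier neighbors in $R$. Let $w_y^{\rm in}$ and $w_y^{\rm out}$ be the sums of $w(T_y-T_x)$ over the admissible and the remaining earlier neighbors $x$, respectively. The remaining neighbors lie outside $R$. Put
$$B_e=\sum_{y\in\gamma\cap R}w_y^{\rm out}.$$

Given $(T,R)$ with $v\in R$, the chain of parents from $v$ to $x_0$ makes an admissible step from $y$ to $x$ with probability $w(T_y-T_x)/w_y^{\rm in}$. Given $T$ alone, the denominator is $w_y^{\rm in}+w_y^{\rm out}$. Summing over admissible chains gives
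$$h_e\ge\mathbb E\Bigl[\prod_{y\in\gamma\cap R}\frac{w_y^{\rm in}}{w_y^{\rm in}+w_y^{\rm out}}\Bigm|T,R\Bigr]\ge\mathbb E\bigl[2^{-B_e/\lambda}\mid T,R\bigr].$$
For the second inequality, note that $w_y^{\rm in}\ge\lambda$, that $w_y^{\rm out}/\lambda\in\{0\}\cup[1,\infty)$, and that $1+t\le2^t$ on this set. On $\{v\in R\}=\{e\in\gamma\}$, the delay $\tau_e$ is a function of $T$. Jensen's inequality therefore gives
$$\mathbb E\bigl[\tau_e\log_2(1/h_e);\,e\in\gamma\bigr]\le\lambda^{-1}\,\mathbb E[\tau_eB_e;\,e\in\gamma]. \tag{4}$$

There is a threshold $\Theta$, depending only on the other delays, such that $e\in\gamma$ if and only if $\tau_e<\Theta$. In that case, the best path avoiding $e$ has total delay $T_v+\Theta-\tau_e$.

Given $(T,\pi)$, the edges $xy$ counted in $B_e$ have independent delays, each conditioned to exceed $T_y-T_x$. Suppose that one of them satisfies $\tau_{xy}\le T_y-T_x+\delta\tau_e$. Then $\gamma_x$, the edge $xy$ and the rest of $\gamma$ form a route that avoids $e$, and so $\Theta\le(1+\delta)\tau_e$. As $\delta\downarrow0$, the conditional probability that such an edge exists is $\delta\tau_eB_e+o(\delta)$. By Fatou's lemma,
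$$\mathbb E[\tau_eB_e;\,e\in\gamma]\le\liminf_{\delta\downarrow0}\frac1\delta\,\mathbb E\Bigl[F(\Theta)-F\Bigl(\frac\Theta{1+\delta}\Bigr)\Bigr]=\mathbb E[\Theta f(\Theta)]. \tag{5}$$
Here $\Theta f(\Theta)$ is read as zero if $\Theta\notin(0,\infty)$. Dominated convergence applies because $tf(t)\le\kappa$.

The last term of (5) is at most $\kappa\,\mathbb EF(\Theta)=\kappa\,\mathbb P(e\in\gamma)$. For exponential delays, $\Theta f(\Theta)=\int_0^\Theta(1-\lambda t)f(t)\,dt$, so this term equals $\mathbb E[1-\lambda\tau_e;\,e\in\gamma]$. Summing (4) over $e$ completes the proof. ∎

The hypotheses hold for a Gaussian truncated to $(0,\infty)$, the law simulated in [1]. Its hazard rate is increasing, $f(0+)>0$, and $tf(t)$ is bounded. The exponential bound can be attained: on a triangle with $\lambda=1$, both sides equal $1/2$.

**Corollary 1.** *Under the assumptions of Theorem 3, let the maximum degree be at most $\Delta$ and let $0<\varepsilon<1$. There is $h_*=h_*(\varepsilon,\Delta,f)>0$ such that the list $\{e:h_e\ge h_*\}$ has expected size at most $KL/h_*$ and misses at most $\varepsilon\,\mathbb E\,\ell(\gamma)$ edges of $\gamma$ in expectation.*

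*Proof.* The size bound follows from $\sum_e\mathbb Eh_e=\mathbb E\,\ell(\gamma)$ and Lemma 3.

Choose $\xi>0$ with $2\Delta F(\xi)^{\varepsilon/4}\le\varepsilon/16$. The probability that some self-avoiding path of $m$ edges from $s$ has at least $\varepsilon m/4$ delays below $\xi$ is at most $(\varepsilon/16)^m$. Hence $\gamma$ has at most $\varepsilon\,\mathbb E\,\ell(\gamma)/2$ such edges in expectation. By (3), the expected number of its other edges outside the list is at most $\kappa\,\mathbb E\,\ell(\gamma)/(\lambda\xi\log_2(1/h_*))$. It suffices to take $h_*$ small. ∎

## IV. Multiple Sources Tracing

We now allow any set $S$ of sources, and make no assumption on the degrees. BT is unchanged: it is not told the number, positions or start times of the sources. We say that it *succeeds* if $\hat C$ contains the source that infected $v$.

### A. The Reduction to Near Ties

Let $\alpha_s=t_s+d_\tau(s,v)$ be the time at which source $s$ alone would infect $v$. Let $\mathcal W_s$ be the event that $\alpha_{s'}>\alpha_s+3MD$ for all $s'\in S\setminus\{s\}$.

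**Proposition 2.** *For delays bounded by $M$ and any fixed start times, BT succeeds with probability at least $\sum_{s\in S}\mathbb P(\mathcal W_s)$.*

*Proof.* Fix $s\in S$ with cell $C_s$, and let $R$ be the set of nodes infected from $s$. For $R_0\ni s$, the event $R=R_0$ says that $\pi_s=\varnothing$ and that $x\in R_0\iff\pi_x\in R_0$ for every $x\ne s$. Thus Lemma 2(ii) applies.

Choose an observer $o_C$ in each cell $C$. Call $C\ne C_s$ *inner* if $\bar C\subset R$ and every source $s'\in C$ has $t_{s'}>T_{o_C}+MD$. On an inner cell, the constraint $R=R_0$ says only that there is no root.

The indicators in Lemma 2(i) are redundant on an inner cell. To see this, replace $\omega_C$ by any state without roots for which $\prod_{x\in C}g_x>0$, and keep the true states elsewhere. Adjacent times still differ by at most $M$, so $T_{s'}\le T_{o_C}+MD<t_{s'}$ for each source $s'\in C$. Consequently, given $(Y,R)$, the inner cells are not terminal and their states are independent with laws $\nu_C$.

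Let $\mathcal E_s$ be the event that $v\in R$, that $\bar C_s\subset R$, and that the chain of parents from $v$ reaches $C_s$ with all preceding nodes in inner cells. Define $\hat{\mathcal E}_s$ using the sampled parents. As in Proposition 1, the two events have the same probability. On $\hat{\mathcal E}_s$, the cell $C_s$ is terminal by Lemma 2(iii), so BT succeeds. The events $\hat{\mathcal E}_s$ are disjoint because $v$ has only one source.

It remains to check that $\mathcal W_s\subset\mathcal E_s$. On $\mathcal W_s$, we have $v\in R$ and $T_v=\alpha_s$. Let $x\in\gamma$ have cell $C$. If a node $z\in\bar C$ were infected from a source $s'\ne s$, then (1) would give
$$\alpha_{s'}\le T_z+MD+T_v-T_x\le T_v+2MD.$$
If a source $s'\in C\setminus\{s\}$ had $t_{s'}\le T_{o_C}+MD$, then
$$\alpha_{s'}\le t_{s'}+MD+T_v-T_x\le T_v+3MD.$$
Both contradict $\mathcal W_s$. Hence $\bar C_s\subset R$, and every other cell met by $\gamma$ is inner. ∎

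### B. Source Attribution in General Graphs

We model the unknown start times as independent of one another and of the delays. We assume that their distribution functions satisfy
$$F_s(t-u)\ge e^{-\beta u}F_s(t)\qquad\text{for all }t\in\mathbb R,\ u\ge0. \tag{6}$$
For example, (6) holds for an arbitrary fixed schedule perturbed by independent Laplace or logistic noise of scale $1/\beta$.

**Theorem 4.** *Suppose that the delays are bounded by $M$ and the start times satisfy (6). For every graph, every set of sources and every node $v$, BT succeeds with probability at least*
$$e^{-3\beta MD}.$$

*Proof.* Let $m_s=\min_{s'\ne s}\alpha_{s'}-d_\tau(s,v)$, which is independent of $t_s$. Condition (6) makes $F_s$ continuous, so
$$\mathbb P(\mathcal W_s)=\mathbb E\,F_s(m_s-3MD)\ge e^{-3\beta MD}\,\mathbb E\,F_s(m_s)=e^{-3\beta MD}\,\mathbb P(\alpha_s=T_v).$$
Sum over $s$, and apply Proposition 2 conditionally on the start times. ∎

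By Lemma 1, a fraction $p$ of the timestamps gives error probability $O(\beta M(\log n)/p)$ on every graph, and $O(\beta M/p)$ on planar graphs. With all timestamps, BT identifies the source itself with error probability at most $6\beta M$.

The order $\beta$ cannot be improved. Take a path on three nodes with a source at each end, delays uniform on $(0,1]$, and i.i.d. Laplace start times with $\beta\le1$. With probability of order $\beta$, both sources start before the middle node is infected, and at most $1/2$ time unit before. Their hazard rates are then within a factor of two, so even with all timestamps every estimator errs with conditional probability at least $1/3$.

## V. Conclusion

We have shown that, for bounded delays, the probability that a backward trace loses the true path or its source is controlled by near ties between routes, whatever the number of steps. This gives a constant overlap with the true path on bounded-degree networks with bounded cells, and tracking within a bounded distance on the square grid when delays are also bounded below. With independent start times satisfying (6), it gives source attribution on arbitrary networks.

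Three questions remain open. Our proofs need observers that separate the cells, so they do not cover a small uniformly random set of observers. Except for exponential delays with complete timestamps, the delay density must be known. Finally, we do not know whether Corollary 1 extends to partial timestamps on every bounded-degree graph.

## Appendix: Proof of Theorem 2

Let $0<\varepsilon<1/4$. It suffices to prove the bound $K\varepsilon L$. We regard $\gamma$ as a unit-speed curve in $\mathbb R^2$ that stays at $v$ after it ends. Its length is at most $ML/a$.

In Steps 1–3, distances are Euclidean. For $z\in\mathbb Z^2$, let $A_z$ be the set of nodes within distance $r$ of $z$. We will find an integer $r$, bounded in terms of $(\varepsilon,D,f)$, such that
$$\sum_z\mathbb P\bigl(0<\operatorname{gap}(A_z)\le2MD\bigr)\le K\varepsilon rL. \tag{7}$$
The parameters $b,H,N,u_0$ below are chosen in that order, and depend only on $(\varepsilon,D,f)$.

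*Step 1: A local bound.* Choose $b$ so that $\psi_{b/r}(\lceil\varepsilon r/4\rceil)\ge1-\varepsilon$ for all large $r$. Let $Z_z$ be the variable $Z_Q$ of Lemma 4, where $\delta=b/r$ and $Q$ consists of all edges inside $A_z$. Then $\mathbb EZ_z=1$ and $\mathbb EZ_z^2\le e^{Kb^2}$. Hence there is $H\ge1$, independent of $r$, with $\mathbb E\min(Z_z,H)\ge1-\varepsilon$.

Set $W_z=\min(Z_z,H)$ if every self-avoiding path of $\lceil\varepsilon r/2\rceil$ edges in $A_z$ has a majority of slow edges, and set $W_z=0$ otherwise. This variable depends only on the delays inside $A_z$. By Lemma 3, $\mathbb EW_z\ge1-2\varepsilon$ for large $r$.

Let $\varphi$ equal $1$ on $[0,(1-2\varepsilon)r]$, equal $0$ on $[(1-\varepsilon)r,\infty)$, and be linear in between. For a curve $\Gamma$, put $\varphi_z(\Gamma)=\varphi(\operatorname{dist}(z,\Gamma))$. If $r$ is large, $L\ge r$ and $\varphi_z(\gamma)>0$, then $\gamma$ has $\lceil\varepsilon r/2\rceil$ consecutive edges in $A_z$. Lemma 4 therefore gives
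$$\mathbb P(\operatorname{gap}(A_z)>2MD)\ge(1-\varepsilon)\,\mathbb E[W_z\varphi_z(\gamma)]. \tag{8}$$

*Step 2: A scale at which the path is nearly straight.* Let $N\ge1/\varepsilon$ and $u_0$ be large integers. Put $j_0=2N^5$ and $u_j=u_0(4N^2)^j$. If $L<u_{j_0}$, the theorem holds with $r_*=Mu_{j_0}/a$, because $v\in\hat\gamma$. Otherwise, let $\ell_0\le KL$ be the smallest multiple of $u_{j_0}$ that is at least $ML/a$.

Let $y_j$ be the expected length of the polygon through $\gamma(0),\gamma(u_j),\gamma(2u_j),\dots,\gamma(\ell_0)$. Since $\ell_0\ge y_0\ge\dots\ge y_{j_0}\ge0$, some $1\le j\le j_0$ has $y_{j-1}-y_j\le\ell_0/j_0$. Set $u=u_j$ and $r=u/N$. Then $u_{j-1}=r/(4N)$ and $u_0\le r\le L$, so Step 1 applies when $u_0$ is large.

Cut $\gamma$ into $\ell_0/u$ pieces of parameter length $u$. Call a piece *bent* if it has a point at distance more than $r/N$ from its chord. In a bent piece, some vertex of the finer polygon is at distance at least $r/(2N)$ from the chord.

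A polygon of length at most $u$ that is longer than its chord by $t$ stays within $\sqrt{ut/2}$ of the chord. This follows by considering the ellipse whose foci are its endpoints. Each bent piece therefore contributes at least $u/(2N^4)$ to the difference between the two polygon lengths, and so
$$\mathbb E[\text{number of bent pieces}]\le\ell_0/(Nu). \tag{9}$$

Let $\Gamma$ be the coarser polygon with its vertices rounded to $(r/N)\mathbb Z^2$. It belongs to a deterministic family $\mathcal G$ of polygons with a fixed first vertex and $\ell_0/u$ sides of length at most $2u$. Each further vertex has at most $KN^4$ possible positions, so
$$\log|\mathcal G|\le K\,\frac{L\log N}{Nr}. \tag{10}$$

A piece that is not bent is within Hausdorff distance $2r/N$ of the corresponding side of $\Gamma$. The $r$-neighborhood of any piece or side contains at most $Kru$ lattice points. Since $\varphi$ has Lipschitz constant $1/(\varepsilon r)$, (9) gives
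$$\mathbb E\sum_z|\varphi_z(\gamma)-\varphi_z(\Gamma)|\le\frac{KrL}{\varepsilon N}. \tag{11}$$

Suppose next that $(1-2\varepsilon)r<\operatorname{dist}(z,\gamma)\le r$, and that the nearest piece is not bent. The distance from $z$ to its chord then lies in $[(1-3\varepsilon)r,(1+\varepsilon)r]$. There are at most $K\varepsilon ru$ such points per piece. Using (9) for the bent pieces, we obtain
$$\sum_z\mathbb P(\gamma\text{ meets }A_z)\le\sum_z\mathbb E\varphi_z(\gamma)+K\varepsilon rL. \tag{12}$$

*Step 3: Averaging along the path.* For a fixed $\Gamma'\in\mathcal G$, let
$$X(\Gamma')=\sum_z(\mathbb EW_z-W_z)\,\varphi_z(\Gamma').$$
Split the sum into the $(2r+1)^2$ residue classes of $z$ modulo $2r+1$. Within a class, the sets $A_z$ are disjoint, so the terms are independent. At most $KL/r$ of them are nonzero.

By Hoeffding's lemma, each class sum is sub-Gaussian with variance parameter $KH^2L/r$. By convexity, so is their average. The maximal inequality for sub-Gaussian variables and (10) give
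$$\mathbb E\,X(\Gamma)\le\mathbb E\max_{\Gamma'\in\mathcal G}X(\Gamma')\le KHrL\sqrt{(\log N)/N}.$$
Together with (11), this shows that for $N$ large in terms of $H$, $\varepsilon$ and $f$,
$$\sum_z\mathbb E[W_z\varphi_z(\gamma)]\ge(1-2\varepsilon)\sum_z\mathbb E\varphi_z(\gamma)-\varepsilon rL.$$
Since $\sum_z\varphi_z(\gamma)\le KrL$, combining this with (8) and (12) proves (7).

*Step 4: Counting the missed nodes.* Call $z$ *missed* if $\gamma$ meets $A_z$ and $\hat\gamma$ avoids $A_z^+$. By Proposition 1 and (7), the expected number of missed points is at most $K\varepsilon rL$.

Each $A_z$ has graph diameter at most $4r$. By (1), it contains at most $1+4rM/a$ nodes of $\gamma$. If $x\in\gamma$ and $d(x,\hat\gamma)>4r+D$, then every $z$ with $x\in A_z$ is missed, and there are at least $r^2$ such points. The expected number of these nodes $x$ is therefore at most
$$\frac{Kr}{r^2}\cdot K\varepsilon rL\le K\varepsilon L.$$
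Taking $r_*=(4+M/a)u_{j_0}+D$ completes the proof. ∎

## References

[1] W. Tang, F. Ji, and W. P. Tay, "Estimating infection sources in networks using partial timestamps," arXiv:1711.01537.

[2] D. Shah and T. Zaman, "Rumors in a network: Who's the culprit?" *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[3] P. C. Pinto, P. Thiran, and M. Vetterli, "Locating the source of diffusion in large-scale networks," *Phys. Rev. Lett.*, vol. 109, 2012.

[4] K. Zhu, Z. Chen, and L. Ying, "Locating contagion sources in networks with partial timestamps," arXiv:1412.4141.

[5] V. Lecomte, G. Ódor, and P. Thiran, "The power of adaptivity in source identification with time queries on the path," arXiv:2002.07336.

[6] F. Ji, W. Tang, and W. P. Tay, "On the properties of Gromov matrices and their applications in network inference," arXiv:1810.05333.

[7] J. Wallinga and P. Teunis, "Different epidemic curves for severe acute respiratory syndrome reveal similar impacts of control measures," *Amer. J. Epidemiol.*, vol. 160, 2004.

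[8] E. Kenah, M. Lipsitch, and J. M. Robins, "Generation interval contraction and epidemic data analysis," *Math. Biosci.*, vol. 213, 2008.

[9] P. Rozenshtein, A. Gionis, B. A. Prakash, and J. Vreeken, "Reconstructing an epidemic over time," in *Proc. ACM KDD*, 2016.

[10] R. Mishra, J. Heavey, G. Kaur, A. Adiga, and A. Vullikanti, "Reconstructing an epidemic outbreak using Steiner connectivity," in *Proc. AAAI*, 2023.

[11] B. Dembin, D. Elboim, and R. Peled, "On the influence of edges in first-passage percolation on $\mathbb Z^d$," arXiv:2307.01162.

[12] S. Chatterjee, "Proof of the path localization conjecture for directed polymers," *Commun. Math. Phys.*, vol. 370, 2019.

[13] J. van den Berg and H. Kesten, "Inequalities for the time constant in first-passage percolation," *Ann. Appl. Probab.*, vol. 3, 1993.

[14] R. Beier and B. Vöcking, "Typical properties of winners and losers in discrete optimization," *SIAM J. Comput.*, vol. 35, 2006.

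[15] G. L. Miller, R. Peng, and S. C. Xu, "Parallel graph decompositions using random shifts," in *Proc. ACM SPAA*, 2013.

[16] P. W. Jones, "Rectifiable sets and the traveling salesman problem," *Invent. Math.*, vol. 102, 1990.

[17] B. Awerbuch, "Complexity of network synchronization," *J. ACM*, vol. 32, 1985.

[18] P. Klein, S. A. Plotkin, and S. Rao, "Excluded minors, network decomposition, and multicommodity flow," in *Proc. ACM STOC*, 1993.
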